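# Robust Learning Beyond the Static Rent

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buyer with a fixed private value commits to a bandit algorithm without knowing whether the seller is stationary or adaptive. Okumura (2026a,b) constructs an algorithm that has $\widetilde O(\sqrt T)$ regret under stationarity and leaves each type, in the limit, his static screening rent. We strengthen both guarantees. Our algorithm has $O(\sqrt T)$ regret. At every sufficiently long horizon, and for all priors at once, it holds the seller's per-period revenue *below* the static optimum by order $T^{-1/4}$. Against a best response, every type with a positive value earns strictly more than his static rent, and types that static screening excludes receive almost their entire value. The regret and the revenue reduction both have optimal order. More generally, the largest reduction compatible with regret $R\gtrsim\sqrt T$ is $\Theta(\sqrt{R/T})$.

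## 1 Introduction

A firm that lets software bid on a platform discloses something with every bid. If the platform's terms are fixed, the disclosure is harmless and the software should simply learn fast. If the terms respond to past bids, the platform can use what it sees to raise the firm's price.

Okumura (2026a) formalizes this problem and shows that every no-external-regret algorithm permits full surplus extraction. That paper's main positive result, Theorem 4, concerns an algorithm called UE-SE-T. It has $\widetilde O(\sqrt T)$ regret against stationary principals and, as $T\to\infty$, secures each type's static screening rent against adaptive ones. A revision (Okumura, 2026b) extends the guarantee to principals who optimize only up to $o(1)$, and shows that against such principals it is Pareto optimal.

Two questions remain. Does fast learning force the agent to give up some rent at finite horizons? UE-SE-T does give some up: the principal can collect order $T^{3/4}\sqrt{\log T}$ more in total than static screening allows. And is the static rent the most that the agent can secure against a principal who best responds?

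The answer to both is no. Our main result, Theorem 1, makes three improvements with a single algorithm that does not know the prior.

1. Regret under stationarity is $O(\sqrt T)$, with no logarithmic factor.
2. Every strategy of the principal earns order $T^{3/4}$ *less* in total than the static optimum, uniformly over priors.
3. Under a best response, each type strictly exceeds his static rent. Trade is asymptotically efficient, and the agent receives all surplus beyond the static revenue.

These guarantees are tight. No algorithm with $O(\sqrt T)$ regret lowers revenue by a larger order, even if it knows the prior. When the monopoly price is unique, no algorithm that learns under stationarity and protects static rents gives any type more in the limit. Our algorithm also retains the guarantee against approximately optimal principals.

The construction uses spending caps. When a menu comes within $\delta$ of extracting the most it can, some type is within $O(\delta)$ of indifference between his best action and a much cheaper one. He can cut his payment by order $\delta$ at a cost of only $O(\delta^2)$. The difficulty is that the other types may have no cheap way to economize, so small errors in their caps are costly. We therefore let types separate gradually. Those who need accurate caps keep exploring together for longer, and the corrections are passed to a type who can absorb them.

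Section 2 exhibits the leak in UE-SE-T. Sections 3 and 4 give the model and the criteria. Section 5 bounds what any algorithm can achieve, and Section 6 attains the bounds. Sections 7 and 8 discuss scope and conclude. Proofs are collected in the Appendix.

### 1.1 Related literature

■**Learning with persistent private information.** The closest work is Okumura (2026a,b). We take from it the model, the type-independent baseline phase, and the use of tests followed by exit. The revenue ceiling in the proof of Proposition 2 also appears in Okumura (2026b).

■**Optimizing against learners.** Braverman et al. (2018), Deng et al. (2019) and Kumar et al. (2024) design learners that hold an optimizer to a static benchmark, when the learner's payoffs are known or his type is redrawn each period. Lin and Chen (2024) show that an agent with regret $R$ and no private information costs the principal $O(\sqrt{R/T})$ per period, and that this order can be attained. See also Zhang et al. (2025). Proposition 1 adapts their argument, and the square-root effect we exploit is the one they identify. What is new is attaining it at every prior simultaneously, with a persistent type, bandit feedback and minimax regret.

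■**Commitment by buyers.** Arunachaleswaran et al. (2024, 2025) view an algorithm as offering the opponent a menu of outcomes, with a learning rule as the fallback. Our opening phase uses this idea. The limiting division of surplus is the consumer-optimal one of Bergemann et al. (2015), which they obtain by a segmentation that depends on the prior. Burgh et al. (2026) study budgets as a commitment against markups. Our final phase is the primal-dual method for bandits with knapsacks (Immorlica et al., 2022; Castiglioni et al., 2022).

## 2 A motivating example: the rent that a test lets through

UE-SE-T, as specified in Okumura (2026a), samples each action $m=\lceil\sqrt T\rceil$ times and then runs Successive Elimination. It exits only if a running average moves more than $\bar\rho=\sqrt{2\log T/m}$ from its baseline.

Let $r$ be a revenue-maximizing posted price under the prior $\pi$. The principal sells through one action at price $r-\bar\rho/2$ and offers no trade through the others. Within $O(m)$ periods, every type $\theta\ge r$ eliminates the other actions. She then raises the price to $r+\bar\rho/2$. The running average stays within $\bar\rho$ of its baseline, so these types never exit. Her per-period revenue exceeds the static optimum by at least
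$$\tfrac12\,\pi(\theta\ge r)\,\bar\rho-O(T^{-1/2})=\Omega\big(T^{-1/4}\sqrt{\log T}\big).$$
If the lowest value is the unique optimal price, the static outcome is already efficient, so this excess comes out of the agent's rent.

## 3 Model

We use the model of Okumura (2026a). The agent has a finite action set $\mathcal A$, containing an opt-out action $a_0$ and at least one other action $\bar a$. His private type is fixed and lies in $\Theta=\{\theta_1<\dots<\theta_n\}\subset(0,1/2)$.

In each period $t\le T$, the agent picks $a_t$. Simultaneously the principal picks a mechanism $(x_t,p_t)\in\{0,1\}^{\mathcal A}\times[0,1/2]^{\mathcal A}$ with $x_t(a_0)=p_t(a_0)=0$. The agent gets $\theta x_t(a_t)-p_t(a_t)$ and sees only $(x_t(a_t),p_t(a_t))$. The principal gets $p_t(a_t)$ and sees $a_t$.

An algorithm $\mathcal L$ assigns a behavioral strategy to each $(\theta,T)$. The principal knows $\mathcal L$ but not $\theta$. A *stationary* principal draws mechanisms i.i.d. from a distribution $\mu$. An *adaptive* principal may use any behavioral strategy and has a full-support prior $\pi$. The algorithm knows neither $\mu$ nor $\pi$.

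Let $\bar u_i$ and $\bar p_i$ be the expected time-average utility and payment of type $i$. The principal's value $V_T(\pi)$ is the supremum of $\sum_i\pi_i\bar p_i$ over her strategies. The *gap* of a strategy is $V_T(\pi)-\sum_i\pi_i\bar p_i$. A *best response* has gap zero. A sequence of strategies is *asymptotically optimal* if its gaps tend to zero.

**Remark 1.** If zero is a possible value, let that type always opt out. He has no regret and receives his static rent of zero. Our guarantees then apply to the positive types under the conditional prior.

## 4 Goal setting: regret and rents

The *regret* of $\mathcal L$ under stationarity is
$$\mathrm{Reg}_T=\sup_{i,\mu}\;T\Big(\max_a\mathbb E_\mu[\theta_ix(a)-p(a)]-\bar u_i\Big).$$
*Optimal learning under stationarity* (OLS) means $\mathrm{Reg}_T=o(T)$. Every algorithm has $\mathrm{Reg}_T=\Omega(\sqrt T)$ (Okumura, 2026b, Section 2.4).

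The posted price $\theta_k$ earns $\mathrm{Rev}_k=\theta_k\sum_{i\ge k}\pi_i$. The optimal static revenue is $\mathrm{Rev}^*(\pi)=\max_k\mathrm{Rev}_k\ge\theta_1$ (Myerson, 1981), and we call the maximizing prices *monopoly prices*. With minima taken over monopoly prices $r$, define
$$u^*(\theta,\pi)=\min_r\,(\theta-r)_+,\qquad u^e(\theta,\pi)=\min_r\,\big(\theta-r\,\mathbf 1\{\theta\ge r\}\big).$$
The first is the *static rent*, the benchmark in Okumura (2026a,b). The second, the *efficient rent*, keeps the static payments but serves every type. Thus $u^e\ge u^*$, and a type below all monopoly prices has $u^*=0$ but $u^e=\theta$.

*No dynamic rent extraction* (no-DRE) requires $\liminf_T\bar u_i\ge u^*(\theta_i,\pi)$ for all types, priors and sequences of best responses. *Robust no-DRE*, the criterion of Okumura (2026b), requires the same along all asymptotically optimal sequences. *Asymptotic individual rationality* (AIR) requires $\bar u_i\ge-o(1)$ uniformly over the principal's strategies.

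## 5 Limits on all learning algorithms

A principal can always post a fixed price. This bounds how far her revenue can be pushed down.

**Proposition 1.** *If $\mathrm{Reg}_T\le R$ with $R>0$, then $V_T(\pi)\ge\mathrm{Rev}^*(\pi)-\sqrt{2R/T}$ for every $\pi$. Hence, under any best response,*
$$\sum_i\pi_i\bar u_i\le\sum_i\pi_i\theta_i-\mathrm{Rev}^*(\pi)+\sqrt{2R/T}.$$

There is also a ceiling for each type.

**Proposition 2.** *Let $\mathcal L$ achieve OLS. Suppose that for every prior $\pi$, some asymptotically optimal sequence has $\liminf_T\bar u_i\ge u^*(\theta_i,\pi)$ for all $i$. If $\pi$ has a unique monopoly price, then $\limsup_T\bar u_i\le u^e(\theta_i,\pi)$ for all $i$, along every asymptotically optimal sequence.*

## 6 A robust algorithm

### 6.1 Spending caps for a known menu

Put $y_i=1/\theta_i$, $y_{n+1}=0$, $w_i=y_i-y_{i+1}$ and $z_i=y_i-w_i/2$. A *menu* lists a mean allocation $x(a)\in[0,1]$ and a mean payment $p(a)\in[0,1/2]$ for each action, both zero at $a_0$. Define
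$$W(y)=\max_a\{x(a)-yp(a)\},\qquad \Delta_i(a)=W(y_i)-x(a)+y_ip(a),$$
$$b_i=\frac{2}{w_i}\big(W(z_i)-W(y_i)\big),\qquad \lambda_i=b_i-b_{i-1},\qquad s=1-\sum_iw_ib_i, \tag{1}$$
with $b_0=0$. Type $i$ loses $\theta_i\Delta_i(a)$ by playing $a$ instead of his best action.

Appendix A shows that a budget of $b_i$ per period pays for that best action, and that these budgets allow revenue of at most $(1-s)\mathrm{Rev}^*(\pi)$ under every prior. We call $s$ the *slack* of the menu. If the slack is small, a small shortfall $d$ in type $i$'s budget costs him $O(ds/\lambda_i)$. So the smaller $\lambda_i$ is, the more accurately $b_i$ must be estimated. But when $\lambda_i$ is small, types $i-1$ and $i$ want similar outcomes, and they can afford to explore together for longer.

### 6.2 The algorithm

*Pool-and-Cap* has a discount $\delta$ and a fee $\beta\in[\theta_1\delta/2,\;1/2-\theta_n]$. Let
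$$m=\lceil\sqrt T\rceil,\qquad \tau=T^{-1/8},\qquad \ell=\lceil\log_2T\rceil,\qquad H=2\ell+n.$$
For horizons below the constant $T_0$ of Theorem 1, the agent always opts out.

**Phase 0 (offer).** Play $\bar a$ for $H$ periods. The principal *selects contract $k$* if the allocations are $\ell$ ones, then $\ell$ zeros, then the $k$th unit vector of length $n$. If no contract is selected, go to Phase 1.

Under contract $k$, the next two actions are $(\bar a,a_0)$ for types $i\ge k$ and $(a_0,\bar a)$ for types $i<k$. In the remaining $N_0=T-H-2$ periods, type $i$ plays $\bar a$ until he is first denied the good or charged more than
$$f_i^k=\beta+(1-\delta)\theta_k\mathbf 1\{i\ge k\}.$$
After that he opts out.

**Phase 1 (baseline).** Play each action $m$ times in a fixed order. Hats denote quantities computed from the menu of sample means. Initialize $c_j=\hat b_j$ for every $j$.

**Phase 2 (gradual separation).** Skip this phase if $\hat s>\tau$. Otherwise hold one round for each distinct value $h$ among $\max\{\hat\lambda_j,\tau\}$, $j=1,\dots,n$, in decreasing order.

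In round $h$, type $k$ is a *leader* if $\hat\lambda_k>h$. His *followers* are the types above him and below the next leader, if there is one. A leader and his followers form a *pool*. Types in no pool form the *bottom group*. The bottom group and pools without followers skip the round, which then takes no time.

Any other pool $G$, with leader $k$, plays each action in
$$A_G=\{a:\hat\Delta_j(a)\le2\tau\text{ for some follower }j\in G\}$$
$\lceil m/h\rceil$ times in a fixed order. It computes $b_j'$ by (1) from these new sample means, maximizing over $A_G$ only. If $|b_j'-\hat b_j|\le T^{-1/6}$ for every follower $j$, it makes the simultaneous update
$$c_j\leftarrow b_j'\quad(j\in G\setminus\{k\}),\qquad c_k\leftarrow\min\Big\{c_k+\sum_{j\in G\setminus\{k\}}\frac{w_j}{w_k}(c_j-b_j'),\;\;b_{k+1}'\Big\}. \tag{2}$$
Each round's groups refine those of the previous round. Members of a group have therefore acted identically so far, and each can compute the group's numbers from his own history.

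**Phase 3 (learning under a cap).** If $\hat s\le4\delta$, *mark* the lowest type that maximizes $\hat\lambda_j$. Otherwise no type is marked. Type $i$ sets
$$q_i=c_i+\frac{\theta_1}{2}(\hat s+\delta)-\frac{2\delta}{w_i}\mathbf 1\{i\text{ is marked}\},\qquad A_i=\{a:\hat\Delta_i(a)\le4\delta+\tau\}. \tag{3}$$
Renumber his remaining periods $1,\dots,N$. Write $P_t=p_t(a_t)$ and $U_t=x_t(a_t)-y_iP_t$. He runs EXP3 on $A_i$ with reward $U_t-\zeta_t(P_t-q_i)$. Here $\zeta_1=0$, and $\zeta_{t+1}$ is the projection of $\zeta_t+(P_t-q_i)/\sqrt N$ onto $[0,8y_1]$.

He opts out permanently once $\sum_{l\le t}P_l\ge q_iN$. With $\varepsilon=4\delta+2\tau$, he also does so once either of the following tests fails:
$$\sum_{l\le t}P_l\le t\Big(\hat b_i+\frac{2\varepsilon}{w_i}\Big)+T^{3/4},\qquad \sum_{l\le t}U_l\ge t\big(\hat W(y_i)-\varepsilon\big)-T^{3/4}. \tag{4}$$

### 6.3 Guarantees

**Theorem 1 (Properties of Pool-and-Cap).** *There are positive constants $C,\delta_0,T_0$, depending only on $\Theta$ and $|\mathcal A|$, with the following property. Let $T\ge T_0$, $\delta\in[T^{-1/4},\delta_0]$ and $\beta=\theta_1\delta/2$. Then:*

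1. *$\mathrm{Reg}_T\le C\delta^2T$.*
2. *$V_T(\pi)\le(1-\delta/3)\,\mathrm{Rev}^*(\pi)$ for every prior $\pi$.*
3. *For every full-support $\pi$, best responses exist. Under each of them,*
$$\bar u_i\ge\max\Big\{u^*(\theta_i,\pi)+\frac{\theta_1\delta}{3},\;\;u^e(\theta_i,\pi)-\delta\Big\}\quad\text{for all }i,$$
$$\sum_i\pi_i\bar u_i\ge\sum_i\pi_i\theta_i-\mathrm{Rev}^*(\pi)+\frac{\theta_1\delta}{3}.$$

*Part 1 holds for every admissible fee. Parts 1 and 2 also hold if Phase 0 is deleted.*

Taking $\delta=T^{-1/4}$ gives the three improvements announced in the Introduction, and part 3 meets the ceiling of Proposition 2. Taking $\delta=\min\{\sqrt{R/(CT)},\delta_0\}$ and comparing with Proposition 1 gives the whole frontier.

**Corollary 1.** *Let $T\ge T_0$ and $C\sqrt T\le R\le T$. For each prior, the supremum of $\mathrm{Rev}^*(\pi)-V_T(\pi)$ over algorithms with $\mathrm{Reg}_T\le R$ is $\Theta(\sqrt{R/T})$. One algorithm attains this order at all priors.*

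The last result covers principals who do not optimize exactly.

**Theorem 2.** *Run Pool-and-Cap with $T^{-1/4}\le\delta_T\to0$ and admissible fees $\beta_T$.*

1. *If $\beta_T\to0$, or if Phase 0 is deleted, it satisfies AIR and robust no-DRE.*
2. *For any full-support $\pi$ and any strategies with gaps $o(\beta_T)$, every type has $\bar u_i\ge u^e(\theta_i,\pi)-\beta_T-o(1)$.*

## 7 Discussion: when is the static rent the right benchmark?

Theorem 1 is consistent with the Pareto optimality result of Okumura (2026b), which takes the worst case over asymptotically optimal responses. With a vanishing fee, a principal loses only $o(1)$ by ignoring the contracts, although every best response selects one. Theorem 2 shows how little it takes to move her. With an arbitrarily small constant fee $\beta$, no type's guarantee falls by more than $\beta$, while an excluded type's guarantee rises from zero to $\theta-\beta$.

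The contracts rely on the model's assumption that the algorithm receives the true type. A high type who could secretly enter a low value would gain by doing so. If that is a concern, Phase 0 can be deleted. The $O(\sqrt T)$ regret, the optimal revenue reduction, AIR and robust no-DRE all remain.

## 8 Conclusion

In this model, learning at the minimax rate requires no sacrifice of rent. The same regret budget lets the agent push the principal below her static revenue, at every prior, by the largest possible order. Our constants, including $T_0$, are large and depend on the number and spacing of the types. We have not treated a continuum of types, an unknown horizon, or the extension in Okumura (2026b) where the agent must also learn his own value.

## References

Arunachaleswaran, E. R., N. Collina, and J. Schneider, "Pareto-Optimal Algorithms for Learning in Games," *ACM Conference on Economics and Computation*, 2024.

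Arunachaleswaran, E. R., N. Collina, and J. Schneider, "Learning to Play Against Unknown Opponents," arXiv:2412.18297, 2025.

Bergemann, D., B. Brooks, and S. Morris, "The Limits of Price Discrimination," *American Economic Review*, 2015, 105(3).

Braverman, M., J. Mao, J. Schneider, and S. M. Weinberg, "Selling to a No-Regret Buyer," *ACM Conference on Economics and Computation*, 2018.

Bubeck, S. and N. Cesa-Bianchi, "Regret Analysis of Stochastic and Nonstochastic Multi-armed Bandit Problems," *Foundations and Trends in Machine Learning*, 2012, 5(1).

Burgh, J., E. Melo, and M. Shum, "On the Optimality of Mental Accounting," arXiv:2610.12587, 2026.

Castiglioni, M., A. Celli, and C. Kroer, "Online Learning with Knapsacks: the Best of Both Worlds," *International Conference on Machine Learning*, 2022.

Deng, Y., J. Schneider, and B. Sivan, "Strategizing against No-regret Learners," *Advances in Neural Information Processing Systems*, 2019.

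Immorlica, N., K. A. Sankararaman, R. Schapire, and A. Slivkins, "Adversarial Bandits with Knapsacks," *Journal of the ACM*, 2022, 69(6).

Kumar, R., J. Schneider, and B. Sivan, "Strategically-Robust Learning Algorithms for Bidding in First-Price Auctions," *ACM Conference on Economics and Computation*, 2024.

Lin, T. and Y. Chen, "Generalized Principal-Agent Problem with a Learning Agent," arXiv:2402.09721, 2024.

Myerson, R. B., "Optimal Auction Design," *Mathematics of Operations Research*, 1981, 6(1).

Okumura, K., "Robust Learning with Private Information," arXiv:2505.05341, versions of February 10 (2026a) and December 2 (2026b).

Zhang, Y., Y.-A. Ma, and E. Mazumdar, "Learning to Steer Learners in Games," arXiv:2502.20770, 2025.

# Appendix

Throughout, $C$ denotes a constant that depends only on $\Theta$ and $|\mathcal A|$ and may change between occurrences. We first take $\delta_0\le\min\{1/8,\,1/2-\theta_n\}$ sufficiently small, and then $T_0$ sufficiently large.

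## A Preliminaries

### A.1 Concentration and EXP3

Say that a random variable $X\ge0$ has *scale* $v$ if $\Pr(X>uv)\le Ce^{-u/C}$ for all $u\ge0$. In that case $\|X\|_4\le Cv$. A sum of boundedly many variables of scale $v$ has scale $v$.

Consider the absolute error of the mean of $M$ i.i.d. variables in $[0,1]$. By Hoeffding's inequality it has scale $M^{-1/2}$. If the true mean is at most $\eta$, Bernstein's inequality bounds the probability that the error exceeds $u$ by $2\exp(-Mu^2/(2\eta+2u/3))$. So when $\eta M\ge1$, the error has scale $\sqrt{\eta/M}$.

We use EXP3 in the form of Bubeck and Cesa-Bianchi (2012, Theorem 3.1). Suppose there are $K$ actions and $N$ periods, with losses in $[0,1]$ that may depend on past actions. Then the algorithm's expected total loss exceeds that of any fixed action by at most $\sqrt{2NK\log K}$. Our rewards are bounded by a constant and are converted to such losses by an affine map.

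### A.2 Menus

**Lemma A.1.** *Every menu satisfies the following, for all types $i$ and actions $a$.*

*(a) $0\le b_1\le\dots\le b_n\le1/2$, $\;0\le s\le1$, and $\sum_{j<i}w_jb_j\le W(y_i)\le s+y_1b_i$.*

*(b) $p(a)\le b_i+2\Delta_i(a)/w_i$.*

*(c) If $i<n$, then $0\le\Delta_{i+1}(a)-\Delta_i(a)-w_i(b_i-p(a))\le s$.*

*(d) Any action attaining $W(z_i)$ has $\Delta_i\le s$. Some action $a_i'$ has $\Delta_i(a_i')\le s$ and $p(a_i')\le b_{i-1}+Cs$.*

*Proof.* The function $W$ is convex with slopes in $[-1/2,0]$, and $-b_i$ is its average slope on $[z_i,y_i]$. These intervals move left as $i$ increases, which orders the $b_i$. This argument also applies when the maximum is over a subset of the actions.

By convexity, $s_i:=W(y_i)+W(y_{i+1})-2W(z_i)\ge0$. By (1),
$$W(y_{i+1})-W(y_i)=w_ib_i+s_i. \tag{5}$$
Summing over $i$ gives $s=(1-W(0))+W(y_1)+\sum_is_i$, in which every term is nonnegative. Summing (5) over $j<i$ and using $\sum_jw_j=y_1$ gives the rest of (a).

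Part (b) rearranges $W(z_i)\ge x(a)-z_ip(a)=W(y_i)-\Delta_i(a)+w_ip(a)/2$. By (5), the middle expression in (c) equals $s_i$.

For (d), define $\Delta_{n+1}$ using $y_{n+1}=0$. An action attaining $W(z_i)$ has $\Delta_i+\Delta_{i+1}=s_i\le s$. For $i\ge2$, let $a_i'$ attain $W(z_{i-1})$ and apply (b) to type $i-1$. For $i=1$, take $a_0$, which has $\Delta_1(a_0)=W(y_1)\le s$. □

**Lemma A.2.** *If $0\le q_1\le\dots\le q_n$, then $\sum_i\pi_iq_i\le\mathrm{Rev}^*(\pi)\sum_iw_iq_i$ for every $\pi$.*

*Proof.* With $q_0=0$, summation by parts gives
$$\sum_i\pi_iq_i=\sum_k(q_k-q_{k-1})y_k\mathrm{Rev}_k\le\mathrm{Rev}^*\sum_k(q_k-q_{k-1})y_k=\mathrm{Rev}^*\sum_iw_iq_i.\qquad\square$$

## B Omitted proofs

### B.1 Proof of Proposition 1

Let $r$ be a monopoly price and $\eta=\sqrt{R/(2T)}$. The revenue bound is trivial if $\eta\ge r$. Otherwise, let the principal always sell through $\bar a$ at price $r-\eta$ and offer no other trade. A type $\theta_i\ge r$ loses at least $\eta$ in each period without a purchase, so he has at most $R/\eta$ such periods in expectation. Hence $\bar p_i\ge r-\eta-R/(2\eta T)=r-2\eta$, and revenue is at least $\mathrm{Rev}^*-2\eta$. The second claim follows from $\bar u_i\le\theta_i-\bar p_i$. □

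### B.2 Proof of Proposition 2

If $\theta_1$ is the unique monopoly price of $\pi'$, the hypothesis and $\bar p_i\le\theta_i-\bar u_i$ give $\limsup V_T(\pi')\le\theta_1$.

For any full-support $\pi$, take $\kappa>\mathrm{Rev}^*(\pi)/\theta_1$. Let $\pi'$ be $\pi/\kappa$ with the remaining mass added at $\theta_1$. Then $\theta_1$ is the unique monopoly price of $\pi'$. Payments are nonnegative, so $V_T(\pi)\le\kappa V_T(\pi')$. Letting $\kappa$ decrease and using Proposition 1, we obtain $V_T(\pi)\to\mathrm{Rev}^*(\pi)$.

Now let $\pi$ have the unique monopoly price $r$, and put $p^r_i=r\mathbf 1\{\theta_i\ge r\}$. Let $p$ be a limit point of $(\bar p_i)_i$ along an asymptotically optimal sequence. Then $\pi\cdot p=\pi\cdot p^r$, and $\pi''\cdot p\le\mathrm{Rev}^*(\pi'')=\pi''\cdot p^r$ for all $\pi''$ near $\pi$. A linear function with an interior local maximum of zero on the simplex vanishes identically, so $p=p^r$. The claim follows from $\bar u_i\le\theta_i-\bar p_i$. □

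### B.3 Proof of Theorem 1: adaptive principals

Represent the principal's randomization by a seed that is independent of the type and of the agent's randomization. The agent does not randomize before Phase 3. The seed therefore determines which contract is selected, if any. If none is, it determines the baseline and the whole vector $(q_i)_i$, and members of a group have the same history.

**Lemma A.3.** *For any seed that selects no contract,*
$$\frac{\theta_1}{2}(\hat s+\delta)\le q_1\le\dots\le q_n\le1,\qquad\sum_iw_iq_i\le1-\frac{3\delta}{2}.$$
*Conditional on this seed, total expected revenue is at most $(1-\delta)T\,\mathrm{Rev}^*(\pi)$.*

*Proof.* Update (2) never increases $\sum_iw_ic_i$, so this sum stays at most $1-\hat s$.

An accepted update has $|b_j'-\hat b_j|\le T^{-1/6}$ for all followers, and in particular $b_{k+1}'\ge\hat b_k-T^{-1/6}$. Induction over the at most $n$ rounds gives $|c_i-\hat b_i|\le CT^{-1/6}$ for all $i$. This implies $q_i\le1$.

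Set $c_0=0$. We claim that $c_i\ge c_{i-1}$. If $\hat\lambda_i>\tau$, this follows from the preceding bound, since $T^{-1/6}=o(\tau)$. If $\hat\lambda_i\le\tau$, then $i$ is never a leader. In each round, either he is in the bottom group and neither number changes, or he is a follower in the pool containing $i-1$. In the latter case an update leaves $c_{i-1}\le c_i$, by the monotonicity of $b'$ and the minimum in (2).

If a type is marked, then $\sum_k\hat\lambda_ky_k=1-\hat s\ge1/2$. The marked type $i$ therefore has
$$\hat\lambda_i\ge\theta_1/(2n). \tag{6}$$
For small $\delta_0$, subtracting $2\delta/w_i$ from $c_i$ preserves the ordering and nonnegativity. This proves the chain of inequalities. Since $\sum_iw_i=1/\theta_1$,
$$\sum_iw_iq_i\le1-\frac{\hat s}{2}+\frac\delta2-2\delta\,\mathbf 1\{\hat s\le4\delta\}\le1-\frac{3\delta}{2}.$$

Phases 0–2 last at most $Cm/\tau\le CT^{5/8}$ periods, and the budget in Phase 3 is overshot by at most $1/2$. So type $i$ pays at most $q_iT+CT^{5/8}$ in total. Apply Lemma A.2, and absorb the last term using $\delta T\,\mathrm{Rev}^*\ge\theta_1T^{3/4}$. □

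This proves part 2 when Phase 0 is deleted. Now include Phase 0, with any admissible fee.

Suppose the seed selects contract $k$. Let $S_i\in\{1,\dots,N_0\}$ count type $i$'s plays of $\bar a$ in the last $N_0$ periods. His total payment is at most $(H+2)/2+(S_i-1)f_i^k$.

The principal can attain this bound with $S_i=N_0$ for all types at once. She charges $1/2$ for $\bar a$ in the first $H+2$ periods and in the last period. In between she delivers the good at price $f_i^k$, which the two signaling actions have revealed. Her maximal total revenue from contract $k$ is thus
$$B_k=\frac{H+2}{2}+(N_0-1)\big(\beta+(1-\delta)\mathrm{Rev}_k\big).$$
Since $\mathrm{Rev}^*\le1/2$ and $\beta\ge\theta_1T^{-1/4}/2$,
$$\max_kB_k-(1-\delta)T\,\mathrm{Rev}^*\ge(N_0-1)\beta-\tfrac12\ge\beta T/2.$$
By Lemma A.3, $TV_T=\max_kB_k$, and this value is attained. When $\beta=\theta_1\delta/2\le\delta\,\mathrm{Rev}^*/2$, we get $V_T\le(1-\delta/2)\mathrm{Rev}^*+(H+2)/(2T)$. This proves part 2.

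For an arbitrary strategy, let $\alpha_k$ be the probability of contract $k$ and $\alpha_0$ the probability of none. Let $L_i$ be the expectation of $(N_0-S_i)/T$, counted as zero when there is no contract. The payment bounds and $f_i^k\ge\beta$ give
$$\text{gap}\;\ge\;\frac\beta2\,\alpha_0+\frac12\sum_{k\ge1}\alpha_k(\mathrm{Rev}^*-\mathrm{Rev}_k)+\beta\sum_i\pi_iL_i. \tag{7}$$
Under contract $k$, type $i$ earns at least $\theta_i-f_i^k$ in each of $S_i-1$ periods. All stage utilities lie in $[-1/2,1/2]$. Hence
$$\bar u_i\ge\sum_{k\ge1}\alpha_k(\theta_i-f_i^k)-\alpha_0-L_i-\frac{H+3}{T}. \tag{8}$$

Under a best response, (7) forces $\alpha_0=0$ and $L_i=0$ for all $i$, and it puts $\alpha$ on monopoly prices. Let $\theta_k$ be such a price and $\beta=\theta_1\delta/2$. Then $\theta_i-f_i^k\ge u^e(\theta_i,\pi)-\beta$. Considering the cases $i\ge k$ and $i<k$ separately, we also have
$$\theta_i-f_i^k\ge(\theta_i-\theta_k)_++\beta\ge u^*(\theta_i,\pi)+\beta.$$
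Finally, $\sum_i\pi_if_i^k=\beta+(1-\delta)\mathrm{Rev}^*\le\mathrm{Rev}^*-\beta$. Since $(H+3)/T\le\theta_1\delta/6$, part 3 follows from (8). □

### B.4 Proof of Theorem 1: stationary principals

Fix $\mu$ and a type $i$. Quantities without hats refer to the menu of true means and are nonrandom. Regret equals $\theta_i\,\mathbb E\sum_t\Delta_i(a_t)$.

A contract is selected with probability at most $\big(x(\bar a)(1-x(\bar a))\big)^\ell\le T^{-2}$. This contributes $O(1)$ to regret, so we condition on no contract. Later draws remain i.i.d.

Let $\rho=T^{-1/5}$. Let $\mathcal E$ be the event that every sample mean computed by type $i$ in Phases 1 and 2 is within $\rho$ of its true mean. There are boundedly many such means, each based on at least $m$ fresh draws, so $\Pr(\mathcal E)\ge1-1/T$. The quantities $W(y_j),W(z_j),\Delta_j,b_j,\lambda_j,s$ are Lipschitz in the menu. On $\mathcal E$, each is therefore within $C\rho$ of its estimate.

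Put
$$\mathcal F=\mathcal E\cap\{\hat s\le\tau\},\qquad D=|\hat s-s|,\qquad \xi=|c_i-b_i|,$$
where $c_i$ takes its final value. The variable $D$ has scale $m^{-1/2}\le\delta$.

**Lemma A.4.** *Let $\eta\ge\tau$ be nonrandom, and suppose $b_j+s\le\eta$. Then $\big(|\hat W(y_j)-W(y_j)|+|\hat b_j-b_j|\big)\mathbf 1_{\mathcal E}$ has scale $\sqrt{\eta/m}$.*

*Proof.* Let $a$ attain one of $W(y_j),W(z_j),\hat W(y_j),\hat W(z_j)$. On $\mathcal E$, Lemma A.1(d), applied to the true or the empirical menu, gives $\Delta_j(a)\le s+C\rho\le C\eta$. By parts (b) and (a) of that lemma, $p(a)\le C\eta$ and $x(a)\le W(y_j)+y_jp(a)\le C\eta$.

All four maximizers thus lie in the nonrandom set $\{a:x(a)+p(a)\le C\eta\}$. The errors in question are at most $C$ times the largest sampling error on this set, and Bernstein's inequality applies. □

The next lemma shows that gradual separation is cheap and gives each type the accuracy he needs.

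**Lemma A.5.** *On $\mathcal E$, the sum of $\Delta_i(a_t)$ over Phase 2 is at most $Cm$, and $\xi\le C\rho$. Moreover, $\xi\mathbf 1_{\mathcal F}$ has scale $\sqrt{(\lambda_i+\tau)/m}$, and $\xi\mathbf 1_{\mathcal E}$ has scale $m^{-1/2}$.*

*Proof.* On $\mathcal E\setminus\mathcal F$, Phase 2 is skipped and $\xi=|\hat b_i-b_i|$. So it suffices to work on $\mathcal F$.

■*Cost of a round.* Consider a round $h$ in which type $i$'s pool $G$ samples. Let $a\in A_G$, so that $\hat\Delta_j(a)\le2\tau$ for some follower $j$. Lemma A.1(b) and (c), applied to the empirical menu, give
$$\hat b_{j-1}-C\tau\le\hat p(a)\le\hat b_j+C\tau.$$
Consecutive values of $\hat b$ within $G$ differ by at most $h$, and $h\ge\tau$. Hence $|\hat p(a)-\hat b_l|\le Ch$ for all $l\in G$. By (c) and $\hat s\le\tau$, consecutive values of $\hat\Delta_l(a)$ within $G$ differ by at most $Ch$. Thus $\Delta_i(a)\le Ch$. The round lasts at most $Cm/h$ periods and there are at most $n$ rounds, which proves the first claim.

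■*Accuracy of a round.* For a follower $j$, any action attaining $W(y_j)$ or $W(z_j)$ has $\hat\Delta_j\le s+C\rho\le2\tau$, so it belongs to $A_G$. Consequently $|b_j'-b_j|$ is at most $C$ times the largest sampling error of the round. In particular $|b_j'-\hat b_j|\le C\rho\le T^{-1/6}$, and the update is accepted.

■*Propagation of errors.* Let $\eta=\lambda_i+\tau$. Let $X$ be the sum of the absolute sampling errors in type $i$'s rounds with $h\le2\eta$. Conditional on the past, each of these means uses at least $m/(2\eta)$ fresh draws, so $X$ has scale $\sqrt{\eta/m}$. By Lemma A.4, so does
$$Y=\mathbf 1_{\mathcal E}\sum_{j:\;b_j+s\le(2n+2)\eta}|\hat b_j-b_j|.$$

Consider the round $h_i=\max\{\hat\lambda_i,\tau\}\le2\eta$, in which $i$ is not a leader. Let $J$ consist of the types $j\ge i$ in his group. We claim that, after this round,
$$|c_j-b_j|\le C(X+Y)\quad\text{for all }j\in J. \tag{9}$$
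If $i$ is a follower, so is every $j\in J$, and (9) follows from the accuracy of the round. If $i$ is in the bottom group, each $j\in J$ has always been in it, so $c_j=\hat b_j\le nh_i$. Then $b_j+s\le(2n+2)\eta$, and $|c_j-b_j|\le Y$.

In every later round, $i$ leads a pool contained in $J$. An update puts each follower $j$ within $CX$ of $b_j$. The first entry of the minimum in (2) is within $C(X+Y)$ of $b_i$. The second is at least $b_{i+1}-CX\ge b_i-CX$. So the bound in (9) persists on $i$'s pool, with a larger constant. After at most $n$ rounds, $\xi\le C(X+Y)$. Since $X+Y\le C\rho$ on $\mathcal E$ and $\eta\le1$, the remaining claims follow. □

We extend $p$ and $\Delta_i$ linearly to distributions over actions.

**Lemma A.6.** *There is an event $\mathcal E'\subseteq\mathcal E$, determined by Phases 1 and 2, with $\Pr(\mathcal E')\ge1-3/T$ and the following properties. On $\mathcal E'$ we have $W(y_i)\le8y_1q_i$, and there is a distribution $\nu$ on $A_i$, determined by those phases, with $p(\nu)\le q_i$. Moreover, $\mathbb E[\Delta_i(\nu)\mathbf 1_{\mathcal E'}]\le C\delta^2$.*

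*Proof.* Obtain $\mathcal E'$ from $\mathcal E$ by removing:

- the event $\mathcal F\cap\{\xi>\theta_1\delta/2\}$, if $\lambda_i\le\tau$;
- the event $\{|\hat W(y_i)-W(y_i)|+y_1|\hat b_i-b_i|>\delta\}$, if $b_i+s\le\tau$.

By Lemmas A.5 and A.4, the relevant variables have scale $\sqrt{\tau/m}\le T^{-5/16}$. As $\delta\ge T^{-1/4}$, each removal costs probability at most $1/T$.

■*An affordable distribution.* Work on $\mathcal E'$, and let $d=(b_i-q_i)_+$. A true best action $a^*$ belongs to $A_i$ and has $p(a^*)\le b_i$. If $d=0$, let $\nu$ put all its mass on $a^*$. If $d>0$, there are two cases.

*Case (i): type $i$ is marked.* By (3) and (6),
$$\lambda_i\ge\theta_1/(3n),\qquad d\le\xi+C\delta,\qquad s\le4\delta+D.$$

*Case (ii): type $i$ is not marked.* By (3), $d\le\xi$ and $\xi>\theta_1(\hat s+\delta)/2$. Hence $\hat s\le C\rho$, so $\mathcal F$ occurs, and the first removal implies $\lambda_i>\tau$. We have $d,s\le C\rho$. Since $\hat s\le C\xi$ and $\delta\le C\xi$, we also have
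$$s\le\hat s+D\le C\xi\,(1+D/\delta).$$

In both cases $(d+s)/\lambda_i$ is as small as we wish, by the choice of $\delta_0$ and $T_0$. Thus $d\le\lambda_i/2$, and the action $a_i'$ of Lemma A.1(d) has $p(a_i')\le b_i-\lambda_i/2$. It belongs to $A_i$, because $\hat\Delta_i(a_i')\le s+C\rho\le4\delta+\tau$. Let $\nu$ put weight $2d/\lambda_i$ on $a_i'$ and the rest on $a^*$. Then
$$p(\nu)\le b_i-d=q_i,\qquad\Delta_i(\nu)\le2ds/\lambda_i.$$

■*Its expected loss.* Case (i) contributes at most $C\,\mathbb E[(\xi\mathbf 1_{\mathcal E}+\delta)(\delta+D)]\le C\delta^2$. Case (ii) can occur only if $\lambda_i>\tau$. By the Cauchy–Schwarz inequality and Lemma A.5, it contributes at most
$$\frac{C}{\lambda_i}\,\|\xi\mathbf 1_{\mathcal F}\|_4^2\Big(1+\frac{\|D\|_2}{\delta}\Big)\le\frac{C(\lambda_i+\tau)}{\lambda_im}\le\frac Cm\le C\delta^2.$$

■*The bound on $W(y_i)$.* We have $q_i\ge b_i-\lambda_i/2\ge b_i/2$. Lemma A.3 gives $\hat s+\delta\le2y_1q_i$.

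If $b_i+s>\tau$, then $s\le\hat s+C\rho\le\hat s+(b_i+s)/2$, so $s\le2\hat s+b_i$. By Lemma A.1(a), $W(y_i)\le2\hat s+2y_1b_i\le8y_1q_i$.

If $b_i+s\le\tau$, apply Lemma A.1(a) to the empirical menu and use the second removal. This gives $W(y_i)\le\hat s+y_1b_i+\delta\le4y_1q_i$. □

**Lemma A.7.** *Conditional on any history in $\mathcal E'$, the expected sum of $\Delta_i(a_t)$ over the last $N$ periods is at most $N\Delta_i(\nu)+C\sqrt T$.*

*Proof.* On $\mathcal E$, Lemma A.1(b) and the definition of $A_i$ show that every $a\in A_i$ satisfies
$$p(a)\le\hat b_i+2\varepsilon/w_i,\qquad x(a)-y_ip(a)\ge\hat W(y_i)-\varepsilon.$$
By Azuma's inequality, a test in (4) fails with probability at most $2Te^{-\sqrt T/C}\le1/T$. We may therefore ignore the tests, at a cost of $O(1)$.

Let $S$ be the period in which the budget is reached, or $N$ if it never is. Put $v=W(y_i)-\Delta_i(\nu)$. Apply the EXP3 bound with all rewards set to zero after $S$, and average over the comparison action using $\nu$. Both $\zeta_t\ge0$ and the event $\{t\le S\}$ are determined before period $t$, and $p(\nu)\le q_i$. Therefore
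$$\mathbb E\sum_{t\le S}\big(U_t-\zeta_t(P_t-q_i)\big)\ge v\,\mathbb E[S]-C\sqrt N. \tag{10}$$

For any $\zeta\in[0,8y_1]$, the projection step gives
$$(\zeta_{t+1}-\zeta)^2\le(\zeta_t-\zeta)^2+\frac{2}{\sqrt N}(\zeta_t-\zeta)(P_t-q_i)+\frac1N.$$
Summing yields $\sum_{t\le S}\zeta_t(P_t-q_i)\ge\zeta\sum_{t\le S}(P_t-q_i)-C\sqrt N$ on every path. If $S=N$, take $\zeta=0$. If $S<N$, then $\sum_{t\le S}(P_t-q_i)\ge q_i(N-S)$, and we take $\zeta=8y_1$, so that $\zeta q_i\ge W(y_i)\ge v$. Either way,
$$\sum_{t\le S}\zeta_t(P_t-q_i)\ge v(N-S)-C\sqrt N.$$
Adding the expectation of this inequality to (10) gives $\mathbb E\sum_{t\le S}U_t\ge Nv-C\sqrt N$. Utility is zero after $S$, so the claim follows. □

Phases 0 and 1 contribute at most $Cm$ to regret. On $\mathcal E'$, so does Phase 2, by Lemma A.5. The complement of $\mathcal E'$ contributes $O(1)$. By Lemmas A.6 and A.7, the remaining periods contribute at most $C\delta^2T+C\sqrt T$. Since $\delta^2T\ge\sqrt T$, part 1 follows. This argument does not involve $\beta$, and it applies equally when Phase 0 is deleted. □

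### B.5 Proof of Theorem 2

■*Part 1.* For each seed, define weights $\gamma_k\ge0$ with $\sum_k\gamma_k\le1$ as follows. If contract $k$ is selected, $\gamma$ is the $k$th unit vector. Otherwise $\gamma_k=\hat\lambda_k/\theta_k$, and these weights sum to $1-\hat s$. In the latter case $\hat b_i=\sum_{k\le i}\gamma_k\theta_k$, and Lemma A.1(a) gives
$$\theta_i\hat W(y_i)\ge\theta_i\sum_{j<i}w_j\hat b_j=\theta_i\sum_{k\le i}\hat\lambda_k(y_k-y_i)=\sum_{k\le i}\gamma_k(\theta_i-\theta_k).$$

Under a contract, let $\phi_i=S_i/T$. Otherwise, let $\phi_iT$ be the expected number of periods, given the seed, that type $i$ spends in Phase 3 before opting out permanently. The preceding phases last $o(T)$ periods. The contract terms, or the tests (4), hold up to the period before exit. Since $\varepsilon\to0$, and $\beta_T\to0$ whenever contracts are available,
$$\bar p_i\le\mathbb E\Big[\phi_i\sum_{k\le i}\gamma_k\theta_k\Big]+o(1),\qquad \bar u_i\ge\mathbb E\Big[\phi_i\sum_{k\le i}\gamma_k(\theta_i-\theta_k)\Big]-o(1), \tag{11}$$
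uniformly over the principal's strategies. The second inequality proves AIR. The first implies
$$\mathrm{Rev}^*-\sum_i\pi_i\bar p_i+o(1)\ge\mathbb E\Big[\Big(1-\sum_k\gamma_k\Big)\mathrm{Rev}^*+\sum_k\gamma_k(\mathrm{Rev}^*-\mathrm{Rev}_k)+\sum_i\pi_i(1-\phi_i)\sum_{k\le i}\gamma_k\theta_k\Big].$$

Along an asymptotically optimal sequence, the left side is at most $o(1)$, by Proposition 1 and part 1 of Theorem 1. Every term on the right is nonnegative, so each tends to zero. Thus the expected weight that $\gamma$ puts on monopoly prices tends to one, and $\mathbb E[(1-\phi_i)\gamma_k]\to0$ whenever $k\le i$. The second inequality in (11) now gives $\liminf_T\bar u_i\ge u^*(\theta_i,\pi)$.

■*Part 2.* If the gaps are $o(\beta_T)$, then (7) shows that $\alpha_0$, each $L_i$, and the probability of selecting a non-monopoly price all tend to zero. For a monopoly price $\theta_k$, we have $\theta_i-f_i^k\ge u^e(\theta_i,\pi)-\beta_T$. The claim follows from (8). □
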